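\documentclass[12pt,a4paper,reqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{rem}[theorem]{Remark}
\numberwithin{equation}{section}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\supp}{\operatorname{supp}}

\begin{document}

\title[The sparse BEG model at positive temperature]{Storage capacity and lifetime of memories in the sparse Blume-Emery-Griffiths model at positive temperature}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the Blume-Emery-Griffiths (BEG) associative memory with $\alpha N^2/\log^2N$ sparse patterns under Glauber dynamics and find its storage capacity at every temperature. For every load below the capacity, a stored pattern survives for an asymptotically exponential time with mean $\exp((\Gamma+o(1))\log^2N)$. We compute $\Gamma$ and identify how the pattern is lost. At low temperature and high load, $\Gamma$ is strictly larger than the free energy barrier around the pattern.
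\end{abstract}

\maketitle

\section{Introduction}

An associative memory should keep its patterns even if its neurons are unreliable. For the Hopfield model \cite{Hop}, Amit, Gutfreund and Sompolinsky \cite{AGS} used the replica method to predict the loads and temperatures at which this is possible. Newman \cite{New} proved that at small load the patterns are surrounded by energy barriers, and the limiting free energy was recently identified in \cite{Ali}. How long a pattern survives is a dynamical question. Precise answers have been given for finitely many patterns, where the energy depends on finitely many order parameters, see \cite{Shk}, and \cite{BHMPS} for a diluted version.

Many more patterns can be stored if only about $\log N$ of the $N$ neurons are active in each of them. The models of Willshaw \cite{Wil}, Amari \cite{Ama}, and Gripon and Berrou \cite{GB} store a number of order $N^2/\log^2N$, see \cite{GHLV}. Heusel and L\"owe \cite{HL} added a threshold $\gamma\log N$ to the ternary BEG network. They found the exact constant below which a given one of $\alpha N^2/\log^2N$ patterns is a fixed point of the zero temperature dynamics. This constant approaches about $0.51$ as $\gamma\uparrow2$. The recent higher order results of \cite{LV} also concern fixed points. At positive temperature, BEG networks have been analyzed in equilibrium and with at most linearly many patterns, see \cite{AABC} and the references there.

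Being a fixed point does not tell us whether a pattern survives any noise, or for how long. In this paper we answer both questions for the model of \cite{HL}, at all temperatures and up to the capacity. At inverse temperature $\beta$ the capacity is
\[
\alpha_c=\max_{0<t\le\beta}\frac{2(\gamma t-1)_+}{e^{2t}-1-2t}.
\]
It vanishes for $\beta\le1/\gamma$ and reaches its zero temperature value at a finite $\beta=t_*$. Above $\alpha_c$, a pattern is swamped before a positive fraction of the neurons has been updated. Below $\alpha_c$, the network reproduces it without error at almost all times up to $\exp((\Gamma+o(1))\log^2N)$. The constant $\Gamma$ is the smallest of three explicit numbers. They correspond to the fading of the pattern, the intrusion of a second pattern, and an avalanche of unrelated neurons.

The avalanche is the dominant mechanism near the capacity, and it is the main difficulty. One would expect its cost to be the free energy barrier, that is, to be given by the smallest Gibbs weight of a Hamming sphere around the pattern. We prove that this is false for all $\beta>t_*$. The configurations which carry the weight of the spheres are not the ones through which the dynamics escapes.

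The closest methods come from the Metropolis process for cliques and dense subgraphs of random graphs, where bottlenecks give lower bounds on hitting times \cite{Jer,CMZ,GZ}. From Jerrum's gateways \cite{Jer} we take the idea of counting only configurations that admit a continuation. To obtain the exact exponent we compare many configurations on an arbitrary, not necessarily monotone, path with its endpoint. The matching bound combines the method of random paths \cite{LP} with a truncated second moment. The formula for $\Gamma$ shows the freezing familiar from Derrida's random energy model \cite{Der}.

Section 2 introduces the model and collects estimates on the patterns. Section 3 treats loads above $\alpha_c$. In Section 4 we determine the lifetime below $\alpha_c$ and compare it with the free energy barrier and the energy barrier.

\section{The Setup}

Fix $\alpha,\beta>0$ and $0<\gamma<2$, and put $L=\log N$, $p=L/N$ and $M=\lfloor\alpha/p^2\rfloor$. The entries $\xi_i^\mu$, $i\le N$, $\mu\le M$, of the patterns are independent. They equal $0$ with probability $1-p$ and $\pm1$ with probability $p/2$ each. The couplings are
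\[
J_{ij}=\sum_{\mu=1}^M\xi_i^\mu\xi_j^\mu,\qquad
K_{ij}=\frac1{(1-p)^2}\sum_{\mu=1}^M\big((\xi_i^\mu)^2-p\big)\big((\xi_j^\mu)^2-p\big).
\]
We call a pair $(i,\pm1)$ a \emph{site} and identify $\sigma\in\{-1,0,1\}^N$ with the set of sites $\{(i,\sigma_i):\sigma_i\ne0\}$. Thus $|\sigma|$ is the number of active neurons, and $|\sigma\cap\zeta|$ is the number of $i$ with $\sigma_i=\zeta_i\neq0$. The energy is
\[
H(\sigma)=-\sum_{i<j}\big(J_{ij}\sigma_i\sigma_j+K_{ij}\sigma_i^2\sigma_j^2\big)+\gamma L|\sigma|.
\]
In each step, the Glauber dynamics $(\sigma(n))_{n\ge0}$ picks a neuron uniformly and resamples its value with probabilities proportional to $e^{-\beta H}$. Up to ties, $\beta=\infty$ gives the dynamics of \cite{HL}. A \emph{path} is a sequence of configurations in which consecutive ones differ in at most one neuron.

By symmetry it suffices to consider $\xi=\xi^1$. Let $X$ be its support and $k=|X|$. We condition on $\xi$ and assume $|k-L|\le L^{2/3}$, which has probability tending to one. The symbols $\P$, $\E$ and the phrase ``with high probability'' (w.h.p.) refer to the patterns. The symbols $\bP$, $\bE$ refer to the dynamics for given patterns. The dynamics is reversible with respect to
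\[
\pi(\sigma)=e^{-\beta\Delta(\sigma)},\qquad \Delta(\sigma)=H(\sigma)-H(\xi).
\]
Note that $\pi$ is normalized by $\pi(\xi)=1$. Error terms may depend on fixed constants, but are uniform in the sets and configurations considered.

The results are expressed through
\begin{gather*}
\Lambda(t)=\frac\alpha2\big(e^{2t}-1-2t\big),\qquad I(t)=t\Lambda'(t)-\Lambda(t),\\
\kappa_b(s)=\max_{0\le t\le b}\big(\gamma t-1-s\Lambda(t)\big).
\end{gather*}
The function $\Lambda$ already appears in \cite{HL}. The derivative of $(\gamma t-1)/\Lambda(t)$ has the sign of $\gamma\Lambda(t)-(\gamma t-1)\Lambda'(t)$, which is positive on $(0,1/\gamma]$ and then decreases to $-\infty$. So this quotient has a unique maximizer $t_*>1/\gamma$, which depends only on $\gamma$. Put
\[
\bar t=\min\{\beta,t_*\},\qquad \alpha_c=\frac{2(\gamma\bar t-1)_+}{e^{2\bar t}-1-2\bar t},\qquad s_c=\frac{\alpha_c}\alpha .
\]
For $\bar t\le b\le\beta$, the function $\kappa_b$ is positive on $(0,s_c)$ and negative on $(s_c,\infty)$. If $\alpha_c>0$, then
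\begin{equation}\label{sc}
s_c\Lambda(\bar t)=\gamma\bar t-1,\qquad s_c\Lambda'(\bar t)\le\gamma,\qquad s_cI(\bar t)\le1,
\end{equation}
with equality throughout if $\beta\ge t_*$. In that case $\alpha_c=\gamma/(x-1)$, where $x=e^{2t_*}$ solves $x(1+2/\gamma-\log x)=1+2/\gamma$. This is the capacity found in \cite{HL}.

We next describe the noise created by the other patterns. An \emph{edge} is a pair $e=(\{i,j\},\varsigma)$ with distinct ends $i,j$ and a sign $\varsigma=\pm1$. Let $E(\sigma)$ be the set of edges $(\{i,j\},\sigma_i\sigma_j)$ with $i,j\in\supp\sigma$. For a set of neurons $U\supseteq X$ and an edge $e$ with ends in $U$, put
\[
w_e^U=2\,\#\big\{\mu\ge2:\ U\cap\supp\xi^\mu=\{i,j\},\ \xi_i^\mu\xi_j^\mu=\varsigma\big\}-\alpha .
\]
For a real function $\theta$ on these edges let
\[
G^U(\theta)=\sum_e\big(\theta_ew_e^U-\Lambda(\theta_e)\big).
\]
Let $R$ be a constant, $|U|\le RL$ and $|\theta_e|\le R$. A pattern contributes to at most one edge, and to a given one with probability $\frac12p^2(1-p)^{|U|-2}$. Hence
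\begin{equation}\label{mgf}
\begin{split}
\E e^{G^U(\theta)}&=\Big(1+\frac{p^2}2(1-p)^{|U|-2}\sum_e(e^{2\theta_e}-1)\Big)^{M-1}e^{-\frac\alpha2\sum_e(e^{2\theta_e}-1)}\\
&=1+O(N^{-1/2}).
\end{split}
\end{equation}
Let $\P_\theta$ have density proportional to $e^{G^U(\theta)}$. If $E$ is a set of at most $RjL$ edges in $U$, $j\ge1$, and $|a_e|\le R$, then
\begin{equation}\label{conc}
\P_\theta\Big(\Big|\sum_{e\in E}a_e\big(w_e^U-\Lambda'(\theta_e)\big)\Big|>jL^{2/3}\Big)\le4e^{-cjL^{1/3}}
\end{equation}
for some $c>0$. Indeed, by \eqref{mgf} the moment generating function of the sum is at most $2e^{Cu^2|E|}$ for $|u|\le1$, and we take $\pm u$ to be a small multiple of $L^{-1/3}$.

Write $j_\mu(U)=|U\cap\supp\xi^\mu|$.

\begin{lemma}\label{typical}
For every fixed $R$ the following statements hold w.h.p.
\begin{enumerate}
\item[(a)] Every neuron is active in $(\alpha+O(N^{-1/3}))/p$ patterns, and any two neurons are both active in at most $3L/\log L$ patterns. Every pattern has at most $10L$ active neurons, and any two patterns share at most four.
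\item[(b)] For all $U\supseteq X$ with $|U|\le RL$,
\[
\sum_{\mu\ge2:\ j_\mu(U)\ge3}j_\mu(U)\le6\,|U\setminus X|.
\]
\item[(c)] For all $A\subseteq X$, the sum of $w_e^X$ over the edges $e\in E(\xi)$ with an end in $A$ has absolute value at most $|A|L^{2/3}$.
\end{enumerate}
\end{lemma}

\begin{proof}
The first and third claims in (a) follow from Chernoff's bound. The second follows from $\P(\mathrm{Bin}(M,p^2)\ge j)\le\alpha^j/j!$, and the fourth from $M^2N^5p^{10}+M(kp)^5\to0$.

For (b) let $Y=\sum_{\mu\ge2}(j_\mu(U)-2)_+$ and $d=|U\setminus X|$. Then
\[
\E N^{3Y/4}\le\exp\Big(M\sum_{j\ge3}(RLp)^jN^{3(j-2)/4}\Big)\le2,
\]
so $\P(Y>2d)\le2N^{-3d/2-3/4}$. There are at most $N^d$ choices of $U$, and $j\le3(j-2)$ for $j\ge3$. Part (c) follows from \eqref{conc} with $\theta=0$, since $X$ has at most $k^j$ subsets of size $j$.
\end{proof}

We record three consequences. First, (a) gives
\begin{equation}\label{coupling}
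\varsigma J_{ij}+K_{ij}=2\,\#\{\mu\ge1:\xi_i^\mu\xi_j^\mu=\varsigma\}-\alpha+O(N^{-1/3}).
\end{equation}
In particular, all transitions between neighboring configurations of size $O(L)$ have probability at least $e^{-o(L^2)}$. Second, if $U\supseteq X\cup\supp\sigma$ and $|U|\le RL$, then
\begin{equation}\label{energy}
H(\sigma)=\gamma L|\sigma|-\sum_{e\in E(\sigma)}w_e^U-\sum_\zeta|\sigma\cap\zeta|\big(|\sigma\cap\zeta|-1\big)+o(1),
\end{equation}
where $\zeta$ runs over all $\pm\xi^\mu$ with $\mu=1$ or $j_\mu(U)\ge3$. Third, (b) shows that for $X\subseteq U\subseteq U'$ with $|U'|\le RL$,
\begin{equation}\label{change}
\sum_{e\text{ in }U}\big|w_e^U-w_e^{U'}\big|=O(L).
\end{equation}

\section{Instability of the Stored Patterns Above the Critical Load}

We first show that the activity runs away once it is above $s_cL$, whichever neurons are active.

\begin{theorem}\label{above}
Let $s_c<s<R$. There is $c>0$ such that w.h.p.\ the following holds. From every initial configuration with $sL\le|\sigma|\le RL$, the activity exceeds $RL$ within $N^{1-c}$ steps with $\bP$-probability $1-o(1)$. If $\alpha>\alpha_c$, this applies to the initial configuration $\xi$, for every $R>1$.
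\end{theorem}

\begin{proof}
Let $\kappa=-\kappa_\beta(s)\in(0,1)$, let $t>0$ be the maximizer in the definition of $\kappa_\beta(s)$, and put $a=s\Lambda'(t)$. Then $a\le\gamma$, with equality unless $t=\beta$. Therefore
\begin{equation}\label{rate}
1-sI(t)-\beta(\gamma-a)=\kappa .
\end{equation}
Fix $\sigma$ with $|\sigma|=s'L$, $s\le s'\le R$, and condition on the entries of all patterns on $\supp\sigma$. Let $n$ be the number of patterns $\mu\ge2$ with exactly one active neuron $j(\mu)$ in $\supp\sigma$. By Lemma \ref{typical}(a) we need only consider $np=\alpha|\sigma|+o(1)$. For $i\notin\supp\sigma$ let $B_i$ count those of these patterns with $\xi_i^\mu\xi^\mu_{j(\mu)}=\sigma_{j(\mu)}$. The $B_i$ are independent with law $\mathrm{Bin}(n,p/2)$. By Stirling's formula,
\[
\P\big(2B_i-\alpha|\sigma|\ge aL\big)\ge N^{-\sup_u(ua-s'\Lambda(u))-o(1)}\ge N^{-sI(t)-o(1)}.
\]
Since $1-sI(t)\ge\kappa$, this event occurs for at least $N^{1-sI(t)-o(1)}$ neurons, except with probability at most $\exp(-N^{\kappa/2})$. W.h.p.\ this is therefore true for all the $e^{O(L^2)}$ choices of $\sigma$.

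By \eqref{coupling}, giving such a neuron the value $1$ raises $H$ by at most $(\gamma-a)L+o(1)$. So, by \eqref{rate}, each step from a configuration in the given range increases the activity with probability at least $N^{\kappa-1-o(1)}$. It selects an active neuron with probability at most $RL/N$. The claim follows with $c=\kappa/2$. If $\alpha>\alpha_c$, choose $s\in(s_c,1)$.
\end{proof}

\section{The Lifetime of the Stored Patterns Below the Critical Load}

From now on $\alpha<\alpha_c$, so that $s_c>1$. By \eqref{coupling}, a pattern $\zeta$ exerts a field of about $2|\sigma\cap\zeta|$ on its own neurons. This field reaches the threshold when $|\sigma\cap\zeta|=\gamma L/2$. In view of this and of Theorem \ref{above}, we define the \emph{valley} $\cD$ of $\xi$ as the set of all $\sigma$ with
\begin{enumerate}
\item[(D1)] $|\sigma\cap\xi|\ge\gamma L/2$,
\item[(D2)] $|\sigma\cap\zeta|\le\gamma L/2$ for all $\zeta\in\{-\xi^1,\pm\xi^2,\dots,\pm\xi^M\}$,
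\item[(D3)] $|\sigma|\le s_cL$.
\end{enumerate}
Violations of these conditions are called \emph{fading}, \emph{intrusion} and \emph{avalanche}, respectively. The \emph{lifetime} $\tau$ is the first time at which the dynamics started in $\xi$ is outside $\cD$. Put
\begin{equation}\label{Gamma}
\Gamma_1=\beta\Big(1-\frac\gamma2\Big)^2,\qquad\Gamma_2=\frac{\beta\gamma^2}4,\qquad
\Gamma_3=\max_{\bar t\le b\le\beta}\ \frac\beta b\int_1^{s_c}\kappa_b(s)\,ds,
\end{equation}
and $\Gamma=\min\{\Gamma_1,\Gamma_2,\Gamma_3\}>0$.

\begin{theorem}\label{main}
Let $0<\gamma<2$ and $0<\alpha<\alpha_c$, and start the dynamics in $\xi$. The following limits hold in probability with respect to the patterns.
\begin{enumerate}
\item[(i)] $L^{-2}\log\bE\tau\to\Gamma$, and $\bP(\tau>x\,\bE\tau)\to e^{-x}$ for every $x>0$.
\item[(ii)] $\sup_{n}\bP(\sigma(n)\ne\xi,\ n<\tau)\to0$.
\item[(iii)] If $\Gamma_j>\Gamma$, then $\bP(\sigma(\tau)\text{ violates }(\mathrm Dj))\to0$.
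\item[(iv)] Let $\tau'$ be the number of steps spent in $\xi$ before the energy first drops below $H(\xi)$. Then also $L^{-2}\log\bE\tau'\to\Gamma$.
\end{enumerate}
\end{theorem}

Together with Theorem \ref{above}, this identifies $\alpha_c$ as the storage capacity. Part (iv) characterizes $\Gamma$ without reference to $\cD$. To prove the theorem we first analyze the formula for $\Gamma_3$, then show that every way out of $\cD$ crosses a set of small weight, and finally construct sufficiently many ways out.

\subsection*{The optimal avalanche}
A \emph{profile} is a continuous nonincreasing function $t$ with values in $(0,\beta]$, defined on an interval with left endpoint $1$. Its energy and entropy are
\[
\cE(s)=\int_1^s\big(\gamma-x\Lambda'(t(x))\big)\,dx,\qquad S(s)=\int_1^s\big(1-xI(t(x))\big)\,dx .
\]
It is \emph{admissible} if $S\ge0$. A profile describes an avalanche in which the neuron recruited at activity $sL$ has average coupling $\Lambda'(t(s))$ to the active ones.

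The maximum in $\kappa_b(s)$ is attained at $t_b(s)=\min\{b,\vartheta(s)\}$, where $\vartheta(s)=\frac12\log(1+\frac\gamma{\alpha s})$ solves $s\Lambda'(\vartheta)=\gamma$. By \eqref{sc}, $t_b(s_c)=\bar t$ for $\bar t\le b\le\beta$.

\begin{lemma}\label{profile}
The maximum in \eqref{Gamma} is attained at some $b<2\bar t$ for which the profile $t_b$ on $[1,s_c]$ has the following properties.
\begin{enumerate}
\item[(a)] It is admissible and equals $b$ near $1$. Moreover, $b=\beta$ or $S(s_c)=0$. If $\beta>t_*$, then $b>t_*$.
\item[(b)] On $[1,s_c]$, $\cE$ is nondecreasing and $\beta\cE-S$ increases strictly to $\Gamma_3$.
\item[(c)] It extends to an admissible profile on $[1,\infty)$ such that on $[s_c,\infty)$ the entropy $S$ is nondecreasing, $\beta\cE-S$ is strictly decreasing, and $\cE\to-\infty$. If $\beta\ge t_*$, then $S$ is constant there.
\end{enumerate}
\end{lemma}

\begin{proof}
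For the profile $t_b$ we have $\cE'\ge0$, with equality where $\vartheta\le b$. Hence
\begin{equation}\label{kappa}
\kappa_b=b\,\cE'-S',\qquad\partial_b\kappa_b=\cE'.
\end{equation}
The derivative of $b^{-1}\int_1^{s_c}\kappa_b$ is therefore $S(s_c)/b^2$. Now $S(s_c)$ is continuous and nonincreasing in $b$, and by \eqref{sc} it is positive at $b=\bar t$. So the largest $b\in[\bar t,\beta]$ with $S(s_c)\ge0$ is a maximizer. It satisfies $b=\beta$ or $S(s_c)=0$, and it exceeds $\bar t$ if $\beta$ does. In either case \eqref{kappa} yields $\Gamma_3=\beta\cE(s_c)-S(s_c)$. Since $\beta\cE'-S'\ge\kappa_b>0$ on $[1,s_c)$, we obtain (b).

The derivative $S'$ decreases as long as $\vartheta>b$, and equals $-\kappa_b<0$ on the rest of $[1,s_c)$. As $S(1)=0\le S(s_c)$, it follows that $S\ge0$ and $\vartheta(1)>b$. This proves (a).

Because $\Lambda$ has nonnegative Taylor coefficients, $t\Lambda'(t)/\Lambda(t)$ is increasing. Hence so is $I(t)/(t\Lambda'(t))$, which is at most $1$. To show $b<2\bar t$ we may assume $\beta>t_*$. Let $u=\gamma/\Lambda'(b)\in(1,s_c]$, the point where $\vartheta=b$. Then
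\[
0\le S(u)=(u-1)\Big(1-\frac{u+1}2I(b)\Big),
\]
and consequently, using equality in \eqref{sc},
\[
2>uI(b)=\frac{\gamma I(b)}{\Lambda'(b)}\ge\frac b{t_*}\,\frac{\gamma I(t_*)}{\Lambda'(t_*)}=\frac b{t_*}.
\]

For (c), define $t(s)$ for $s\ge s_c$ by $sI(t(s))=s_cI(\bar t)$. Then $S'$ is a nonnegative constant, which is zero if $\beta\ge t_*$. The quantity $s\Lambda'(t(s))=s_cI(\bar t)\Lambda'(t(s))/I(t(s))$ increases strictly to infinity. Finally, $\beta\cE'-S'$ vanishes at $s_c$ by \eqref{sc}.
\end{proof}

\subsection*{The lower bound on the lifetime}

\begin{proposition}\label{cuts}
There is $c>0$ such that for every $\eps>0$ the following holds w.h.p.
\begin{enumerate}
\item[(a)] $\pi(\cD\setminus\{\xi\})\le\eps$.
\item[(b)] For $j=1,2,3$ there is a set $\cC_j\subseteq\cD$ with
\[
\pi(\cC_j)\le\exp\big(-(\min\{\Gamma_j,\Gamma+c\}-\eps)L^2\big)
\]
such that every path from $\xi$ whose first configuration outside $\cD$ violates $(\mathrm Dj)$ has visited $\cC_j$ before.
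\end{enumerate}
\end{proposition}

The proof uses an upper bound for the entropy of the configurations that resemble a given one. Fix a large constant $R$. A \emph{frame} is a triple $F=(U,\cH,\theta)$ of the following kind:
\begin{itemize}
\item $U\supseteq X$ is a set of at most $RL$ neurons;
\item $\cH\ni1$ is a set of at most $\sqrt L$ pattern indices;
\item $\theta$ maps the edges in $U$ to $[0,\beta]$, and there is a partition of $U$ into at most $R$ blocks such that $\theta_e$ depends only on the sign of $e$ and the blocks of its ends.
\end{itemize}
Given $\cH$, a neuron and its two sites are \emph{bound} if the neuron is active in some pattern from $\cH$, and \emph{free} otherwise. Put
\begin{align*}
\delta(F)&=L\cdot\#\{\text{free neurons in }U\}-G^U(\theta),\\
\delta(\sigma)&=\inf\{\delta(F):\ \supp\sigma\subseteq U\}.
\end{align*}
It is essential that $U$ may be larger than $X\cup\supp\sigma$. In this way $\delta(\sigma)$ is small if $\sigma$ can be continued in an unusual way.

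\begin{lemma}\label{frames}
W.h.p., $\delta(F)\ge-o(L^2)$ for all frames, and for all fixed $t\in(0,\beta]$ and $h\in\mathbb R$,
\begin{equation}\label{high}
\pi\big\{\sigma\in\cD:\ t\Delta(\sigma)-\delta(\sigma)\ge hL^2\big\}\le\exp\Big(-\frac\beta t\,hL^2+o(L^2)\Big).
\end{equation}
\end{lemma}

\begin{proof}
Since $w_e^U\ge-\alpha$, rounding $\theta$ up to multiples of $\beta/\lceil L\rceil$ increases $\delta(F)$ by at most $O(L)$. For given $U$ there are $e^{O(L)}$ rounded functions $\theta$, and there are $e^{O(L^{3/2})}$ sets $\cH$. Fix $\cH$ and condition on its patterns, which we may assume to have at most $10L$ active neurons each. There are then at most $2^{10L^{3/2}}N^z$ sets $U$ with $z$ free neurons. The patterns in $\cH$ add at most $2\beta\sqrt L$ to $G^U(\theta)$. Without them, $e^{G^U(\theta)}$ has expectation at most $2$ by \eqref{mgf}, because $\theta\ge0$.

By Markov's inequality, the sum of $e^{-\delta(F)}$ over all rounded frames is thus w.h.p.\ at most $e^{o(L^2)}$. This gives the first claim. As each $U$ supports at most $3^{RL}$ configurations, it also gives $\sum_{\sigma\in\cD}e^{-\delta(\sigma)}\le e^{o(L^2)}$. Now \eqref{high} follows from $\sum e^{-\beta\Delta}\le(\sum e^{-t\Delta})^{\beta/t}$.
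\end{proof}

\begin{proof}[Proof of Proposition \ref{cuts}]
We fix a large integer $m$, depending on $\eps$, and then take $R$ large, depending on $m$. Each function $\theta$ below is adapted to the partition generated by $\xi$, at most $m$ further configurations, and the distinction between free and bound. So all triples below are frames. By \eqref{change} we may omit the superscript $U$ whenever errors $o(L^2)$ are allowed. For $\sigma\in\cD$ write $r=|\xi\setminus\sigma|$ and $d=|\sigma\setminus\xi|$.

\emph{Step 1: The energy in the valley.}
Let $\cH(\sigma)$ consist of $1$ and all $\mu$ with $j_\mu(X\cup\supp\sigma)>L^{2/3}$. By Lemma \ref{typical}(b) it has $O(L^{1/3})$ elements. Take any $\cH\supseteq\cH(\sigma)$ with $|\cH|\le\sqrt L$. Suppose that $\sigma\setminus\xi$ has $y$ bound and $z$ free sites, and let $E^*(\sigma)$ be the set of edges in $E(\sigma)$ with a free end. We claim that
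\begin{equation}\label{valley}
\Delta(\sigma)\ge\Big(1-\frac\gamma2\Big)Lr+\frac\gamma2Ly+\gamma Lz-\sum_{e\in E^*(\sigma)}w_e-o(L^2).
\end{equation}
Apply \eqref{energy} to $\sigma$ with $U=X\cup\supp\sigma$, and to $\xi$ with $U=X$. By (D1), the terms $\zeta=\xi$ and the thresholds of the sites of $\xi$ contribute
\[
r(2k-r-1-\gamma L)\ge(1-\gamma/2)Lr-o(L^2)
\]
to $\Delta(\sigma)$. The terms with $\mu\notin\cH(\sigma)$ are $O(L^{5/3})$ in total, by Lemma \ref{typical}(b). Two patterns share at most four neurons, so the overlaps $|\sigma\cap\zeta|$ of the remaining $\zeta\ne\xi$ add up to at most $y+O(L^{2/3})$. By (D2) they lower the energy by at most $\frac\gamma2Ly+o(L^2)$. Further, $\sum_{E(\xi)}w_e=o(L^2)$ by Lemma \ref{typical}(c).

It remains to bound the sum $W$ of $w_e$ over $E(\sigma)\setminus E^*(\sigma)$. Consider the frame on the bound neurons of $X\cup\supp\sigma$ with $\theta=t$ on these edges and $\theta=0$ elsewhere. Lemma \ref{frames} gives $tW\le Ct^2L^2+o(L^2)$ for all $t\le\beta$. Hence $W\le o(L^2)$, which proves \eqref{valley}.

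We have $|E^*(\sigma)|\le z|\sigma|-z^2/2$. Using the frame on $X\cup\supp\sigma$ with $\theta=t\one_{E^*(\sigma)}$, we deduce for $0<t\le\beta$ that
\begin{equation}\label{static}
\begin{split}
t\Delta(\sigma)-\delta(\sigma)\ge{}&t\Big(1-\frac\gamma2\Big)Lr+\frac{\gamma t}2Ly+(\gamma t-1)Lz\\
&-\Lambda(t)\Big(z|\sigma|-\frac{z^2}2\Big)-o(L^2).
\end{split}
\end{equation}
For $t=\bar t$, by (D3) and \eqref{sc}, this implies
\begin{equation}\label{static2}
\bar t\Delta(\sigma)-\delta(\sigma)\ge\bar t\Big(1-\frac\gamma2\Big)Lr+\frac{\gamma\bar t}2Ly+\frac12\Lambda(\bar t)z^2-o(L^2).
\end{equation}

\emph{Step 2: Fading and intrusion.}
Just before (D1) is violated, $r\ge(1-\gamma/2)L-o(L)$. Just before (D2) is violated, $y\ge\gamma L/2-5$. Thus \eqref{static2} and \eqref{high} prove (b) for $j=1,2$.

\emph{Step 3: The weight of the valley.}
For every $\eta>0$, \eqref{static2} and \eqref{high} show that the $\sigma\in\cD$ with $r+d\ge\eta L$ have total weight $o(1)$. Now let $1\le r+d\le\eta L$, where $\eta<1-\gamma/2$. Put $U=X\cup\supp\sigma$, and let $E'$ be the set of edges in $E(\sigma)$ with an end at which $\sigma$ and $\xi$ differ. Then $|E'|\le(1+2\eta)Ld$, and $w_e^U\le w_e^X$ on the other edges of $E(\sigma)$. By Lemma \ref{typical}(b), the terms $\zeta\ne\xi$ in \eqref{energy} add up to at most $37d^2$. With Lemma \ref{typical}(c) we get
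\[
\Delta(\sigma)\ge Y_\sigma:=\Big(1-\frac\gamma2\Big)Lr+(\gamma-37\eta)Ld-\sum_{e\in E'}w_e^U-1 .
\]
There are at most $k^r(2N)^d$ configurations with given $r$ and $d$. By \eqref{mgf},
\[
\E\sum_\sigma e^{-\bar tY_\sigma}\le C\sum_{r+d\ge1}\big(kN^{-\bar t(1-\gamma/2)}\big)^r\big(2N^{1-\bar t(\gamma-37\eta)+(1+2\eta)\Lambda(\bar t)}\big)^d .
\]
For small $\eta$ this tends to zero, since $1-\gamma\bar t+\Lambda(\bar t)=(1-s_c)\Lambda(\bar t)<0$. As $\beta\ge\bar t$, part (a) follows.

\emph{Step 4: A case in which avalanches are negligible.}
A path that leaves $\cD$ by violating (D3) first takes every value $d\le n:=\lfloor s_cL\rfloor-k$ inside $\cD$. Suppose that $\gamma t-1-\Lambda(t)>\gamma t/2$ for some $t\in(0,\beta]$. Since $z|\sigma|-z^2/2\le kz+d^2/2$, \eqref{static} gives
\[
t\Delta(\sigma)-\delta(\sigma)\ge\frac{\gamma t}2Ld-\frac12\Lambda(t)d^2-o(L^2).
\]
We have $\gamma t/(2\Lambda(t))<(\gamma t-1)/\Lambda(t)-1\le s_c-1$. So we can let $\cC_3$ be the set of $\sigma\in\cD$ with $d=\lfloor\gamma tL/(2\Lambda(t))\rfloor$. By \eqref{high}, its weight is at most $e^{-hL^2+o(L^2)}$ with $h=\beta\gamma^2t/(8\Lambda(t))$. As $\Lambda(t)<\gamma t/2$, we have $h>\beta\gamma/4\ge\min\{\Gamma_1,\Gamma_2\}\ge\Gamma$, and (b) follows. Hence we may assume that
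\begin{equation}\label{caseA}
\gamma t-1-\Lambda(t)\le\gamma t/2\qquad\text{for all }t\in[0,\beta].
\end{equation}

\emph{Step 5: Decomposition of an avalanche.}
Take $b$ from Lemma \ref{profile} and put $s_l=1+(s_c-1)l/m$. For $1\le l\le m$ let $t_l=t_b(s_l)$ and $a_l=t_l-t_{l+1}\ge0$, where $t_{m+1}=0$. For large $m$ we have $\sum_la_l=b$ and $a_m=\bar t$. Moreover, as $m\to\infty$,
\[
A_m:=\sum_{l=1}^m\int_{s_{l-1}}^{s_l}\big(\gamma t_l-1-s\Lambda(t_l)\big)\,ds\longrightarrow\frac b\beta\,\Gamma_3 .
\]
Consider a path in $\cD$ from $\xi$ to a configuration $\omega$ for which $V=\omega\setminus\xi$ has $n$ elements. By \eqref{high} it suffices to find a configuration $\sigma$ on this path with
\begin{equation}\label{goal}
b\Delta(\sigma)-\delta(\sigma)\ge A_mL^2-o(L^2).
\end{equation}

Choose $\sigma^1,\dots,\sigma^m=\omega$ on the path such that $n_l:=|\sigma^l\cap V|$ equals $\lfloor ln/m\rfloor$. Free and bound now refer to $\cH=\bigcup_l\cH(\sigma^l)$. Call the sites of $\sigma^l$ outside $\xi\cup V$ \emph{temporary}, and suppose that $y_l'$ of them are bound and $z_l'$ are free. Let $y_l$ and $z_l$ be the corresponding numbers for $\sigma^l\cap V$. Split $E^*(\sigma^l)$ into the set $E_l'$ of edges that involve a temporary site of $\sigma^l$ and the rest $E_l$. By \eqref{valley}, $\Delta(\sigma^l)\ge P_l+P_l'-o(L^2)$, where
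\[
P_l=\frac\gamma2Ly_l+\gamma Lz_l-\sum_{e\in E_l}w_e,\qquad
P_l'=\frac\gamma2Ly_l'+\gamma Lz_l'-\sum_{e\in E_l'}w_e .
\]
Define
\[
\theta=\sum_la_l\one_{E_l},\qquad\delta_0=Lz_m-G(\theta),\qquad D_l=Lz_l'-G(\bar t\,\one_{E_l'}).
\]
Note that $P_m'=D_m=0$. We claim that, up to errors $o(L^2)$,
\begin{gather}
\sum_la_lP_l-\delta_0\ge A_mL^2,\label{c1}\\
\bar tP_l'\ge D_l,\label{c2}\\
\max\{\delta(\sigma^l),\delta(\omega)\}\le\delta_0+D_l.\label{c3}
\end{gather}

For \eqref{c1}, let $x_v$ be the sum of the $a_l$ with $v\in\sigma^l$, and $x_{uv}$ the sum of the $a_l$ with $u,v\in\sigma^l$. A free neuron has at most one site in $\xi\cup V$. So every edge $e\in\bigcup_lE_l$ comes from a unique pair of sites $u,v\in\xi\cup V$, and $\theta_e=x_{uv}\le x_v$. The variables $w_e$ cancel on the left side of \eqref{c1}, which is therefore at least
\[
\sum_{v\in V\text{ free}}\big(\gamma Lx_v-L-k\Lambda(x_v)\big)+\sum_{v\in V\text{ bound}}\frac\gamma2Lx_v-\sum_{\{u,v\}\subseteq V}\Lambda(x_{uv}).
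\]
By \eqref{caseA}, this is at least
\begin{equation}\label{dual}
L\sum_{v\in V}\big(\gamma x_v-1-\Lambda(x_v)\big)-\sum_{\{u,v\}\subseteq V}\Lambda(x_{uv})-o(L^2).
\end{equation}
Since $\Lambda$ is convex and $t_{l+1}=\sum_{j>l}a_j$, every $A\subseteq\{1,\dots,m\}$ satisfies
\[
\Lambda\Big(\sum_{l\in A}a_l\Big)\le\sum_{l\in A}\big(\Lambda(t_l)-\Lambda(t_{l+1})\big).
\]
Hence \eqref{dual} is at least
\[
\gamma L\sum_la_ln_l-Ln-\sum_l\Big(Ln_l+\frac{n_l^2}2\Big)\big(\Lambda(t_l)-\Lambda(t_{l+1})\big)-o(L^2).
\]
Inserting $n_l=(s_l-1)L+o(L)$ and summing by parts gives \eqref{c1}.

For \eqref{c2}, observe that
\[
\bar tP_l'-D_l=\frac{\gamma\bar t}2Ly_l'+(\gamma\bar t-1)Lz_l'-\Lambda(\bar t)|E_l'|.
\]
An edge of $E_l'$ involves a free temporary site or joins a bound temporary site to $V$. So $|E_l'|\le s_cLz_l'+ny_l'$. Now \eqref{c2} follows from \eqref{sc} and from $(s_c-1)\Lambda(\bar t)\le\gamma\bar t/2$, which is \eqref{caseA} at $\bar t$.

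For \eqref{c3} we have to take into account that reversing both spins does not change an edge. Let $B$ be the set of free neurons $i$ with $\sigma_i^l=-\omega_i\ne0$, and let $E''=E_l'\cap\bigcup_jE_j$. If $e\in E_l'\cap E_j$, then $\sigma^l$ and $\sigma^j$ agree at both ends of $e$ or are opposite at both. The former would imply $e\in E_l$. Thus every free end of an edge in $E''$ lies in $B$. The frame on $X\cup\supp\omega\cup\supp\sigma^l$ with the function $\theta+\bar t\,\one_{E_l'\setminus E''}$ has $z_m+z_l'-|B|$ free neurons. Its value of $\delta$ is
\[
\delta_0+D_l-\big(L|B|-G(\bar t\,\one_{E''})\big).
\]
The expression in brackets is itself the value of $\delta$ of a frame, whose free neurons are those of $B$. By Lemma \ref{frames} it is at least $-o(L^2)$. This proves \eqref{c3}.

\emph{Step 6: Temporary sites do not help.}
Let $D=\min_lD_l\le0$. By \eqref{c2}, \eqref{c3} and $b\ge\bar t$ we have, up to $o(L^2)$,
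\begin{align*}
b\Delta(\sigma^l)-\delta(\sigma^l)&\ge bP_l-\delta_0+(b/\bar t-1)D\qquad(l<m),\\
b\Delta(\sigma^m)-\delta(\sigma^m)&\ge bP_m-\delta_0-D .
\end{align*}
So favorable temporary sites may lower the intermediate configurations, but they make the endpoint rarer. Average these inequalities with the weights $a_l/b$. Since $a_m=\bar t$, the right side becomes
\[
\sum_la_lP_l-\delta_0+\frac{2\bar t-b}{\bar t}\,|D| .
\]
The last term is nonnegative because $b<2\bar t$. By \eqref{c1}, one of the $\sigma^l$ satisfies \eqref{goal}.
\end{proof}

\subsection*{The upper bound on the lifetime}
We now show that every admissible profile is realized by many paths.

\begin{proposition}\label{paths}
Let $t$ be an admissible profile on $[1,s']$, where $s'>1$, and let $\eps>0$. Put $n=\lfloor s'L\rfloor-k$ and $s_j=1+(s'-1)j/n$. W.h.p.\ there is a probability measure $Q$ on paths $\xi=\sigma^0\subset\dots\subset\sigma^n$ with $|\sigma^j|=k+j$ such that, for $1\le j\le n$,
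\begin{gather*}
\Delta(\sigma^j)\le(\cE(s_j)+\eps)L^2\quad Q\text{-a.s.},\\
\sum_\sigma Q(\sigma^j=\sigma)^2\le\exp\Big(-\big(\min_{l\ge j}S(s_l)-\eps\big)L^2\Big).
\end{gather*}
Moreover, $Q$-a.s.\ all $\sigma^j$ satisfy \textup{(D1)} and \textup{(D2)}.
\end{proposition}

\begin{proof}
Replacing $t$ by $(1-\eta)t$ with small $\eta>0$ changes $\cE$ and $S$ arbitrarily little. As $I$ is convex and $I(0)=0$, we may thus assume $S(s)\ge\eta(s-1)$.

Fix $n$ disjoint groups of $N'=\lfloor(N-k)/n\rfloor$ neurons outside $X$. A choice $\mathbf i=(i_1,\dots,i_n)$ of one neuron from each group defines the path $\sigma^j=\xi\cup\{(i_1,1),\dots,(i_j,1)\}$. Put $U=\supp\sigma^n$. Let $\theta_e=t(s_j)$ on $E(\sigma^j)\setminus E(\sigma^{j-1})$, and $\theta_e=0$ on all other edges. Write $G=G^U(\theta)$. For $A\subseteq\{1,\dots,n\}$ let $G_A$ be the part of this sum that comes from the edges within $X\cup\{i_l:l\in A\}$.

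Since $t$ is nonincreasing, the sum of $I(\theta_e)$ over these edges is at most
\[
g_{|A|}:=\sum_{l=1}^{|A|}(k+l-1)I(t(s_l))=L|A|-L^2S(s_{|A|})+o(L|A|).
\]
Call $\mathbf i$ \emph{good} if
\begin{itemize}
\item $G_A\le g_{|A|}+|A|L^{2/3}$ for all $A$;
\item for all $j$, the sum of $w_e^U-\Lambda'(\theta_e)$ over $E(\sigma^j)\setminus E(\sigma^{j-1})$ has absolute value at most $L^{2/3}$;
\item $j_\mu(U)\le2$ for all $\mu\ge2$.
\end{itemize}
By \eqref{conc} and a union bound, the first two conditions have $\P_\theta$-probability $1-o(1)$. The tilt does not increase the probability that $j_\mu(U)\ge3$, so the third fails with probability at most $M(|U|p)^3=o(1)$. Hence $Y_{\mathbf i}=e^G\one\{\mathbf i\text{ good}\}$ has expectation $1+o(1)$. A good path satisfies (D1) and (D2), and $\Delta(\sigma^j)=\cE(s_j)L^2+o(L^2)$ by \eqref{energy}.

Let $\mathbf i$ and $\mathbf i'$ agree exactly at the positions in $A$, and let $G'$, $G_A'$ belong to $\mathbf i'$. The sums $G$ and $G'-G_A'$ involve disjoint sets of edges. A pattern has three or more active neurons in $U\cup U'$ with probability $O((Lp)^3)$, and it then adds at most $4\beta$ to $G+G'-G_A'$. The computation in \eqref{mgf} therefore gives $\E e^{G+G'-G_A'}=1+o(1)$, and so
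\[
\E Y_{\mathbf i}Y_{\mathbf i'}\le(1+o(1))\exp\big(g_{|A|}+|A|L^{2/3}\big).
\]
Let $\bar Y$ be the average of the $Y_{\mathbf i}$. A fraction of at most $(N')^{-|A|}$ of all pairs agree on $A$. So $A=\emptyset$ contributes at most $1+o(1)$ to $\E\bar Y^2$, and a nonempty $A$ contributes at most
\begin{equation}\label{overlap}
\exp\big(-L^2S(s_{|A|})+o(L|A|)\big)\le e^{-\eta L|A|/2}.
\end{equation}
It follows that $\bar Y\to1$ in probability. Let $Q(\mathbf i)$ be proportional to $Y_{\mathbf i}$. Two paths have the same $\sigma^j$ exactly if $A\supseteq\{1,\dots,j\}$. Summing the left side of \eqref{overlap} over these at most $2^n$ sets gives
\[
\E\Big[\bar Y^2\sum_\sigma Q(\sigma^j=\sigma)^2\Big]\le\exp\Big(-L^2\min_{l\ge j}S(s_l)+o(L^2)\Big).
\]
Markov's inequality and a union bound over $j$ finish the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Let $q$ be the probability that the dynamics started in $\xi$ leaves $\cD$ before it is in $\xi$ again. Let $q_j$ be the probability that it does so by violating $(\mathrm Dj)$. Let $q'$ be the probability that it reaches $\{\Delta<0\}$ before it is in $\xi$ again. By Proposition \ref{cuts}(a), w.h.p.\ $\Delta\ge0$ on $\cD$, so that $q'\le q$. An excursion from $\xi$ visits $\sigma$ on average $\pi(\sigma)$ times. Hence
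\begin{equation}\label{qupper}
q'\le q\le q_1+q_2+q_3,\qquad q_j\le\pi(\cC_j).
\end{equation}

For a lower bound we use Thomson's principle, see \cite[Chapter 2]{LP} or \cite[Section 7.3]{BH}. It states that $1/q'$ is the minimum, over all unit flows $\varphi$ from $\xi$ to $\{\Delta<0\}$, of
\[
\sum_{\{\sigma,\sigma'\}}\frac{\varphi(\sigma,\sigma')^2}{\pi(\sigma)\bP(\sigma\to\sigma')}.
\]
A law $Q$ on strictly increasing paths, or on strictly decreasing paths, of length $n=O(L)$ from $\xi$ to $\{\Delta<0\}$ defines such a flow. By the remark after \eqref{coupling},
\begin{equation}\label{thomson}
\frac1{q'}\le e^{o(L^2)}\sum_{j=1}^n\sum_\sigma\frac{Q(\sigma^j=\sigma)^2}{\pi(\sigma)}.
\end{equation}
We apply this in three ways.

First take the extended profile from Lemma \ref{profile} and $s'$ so large that $\cE(s')<0$. By parts (b) and (c) of that lemma, $\beta\cE(s)-S(\tilde s)\le\Gamma_3$ whenever $s\le\tilde s$. Proposition \ref{paths} and \eqref{thomson} show that $q'\ge e^{-(\Gamma_3+\eps)L^2}$ w.h.p., for every $\eps>0$.

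If $\gamma>1$, then $\Gamma_1<\Gamma_2$. Silence the neurons of $\xi$ one after another. By \eqref{energy} and Lemma \ref{typical}, after $r$ steps $\Delta=r((2-\gamma)L-r)+o(L^2)$. This is at most $(1-\gamma/2)^2L^2+o(L^2)$, and it is negative for $r=k$. Hence $q'\ge e^{-(\Gamma_1+\eps)L^2}$ w.h.p.

If $\gamma\le1$, then $\Gamma_2\le\Gamma_1$. A pattern has at least $2L$ active neurons outside $X$ with probability $N^{1-2\log2+o(1)}$. So w.h.p.\ one of $\xi^2,\dots,\xi^N$ does. Condition on these patterns, and add $\lceil2L\rceil$ sites of such a pattern, all outside $X$, to $\xi$ one after another. The estimates \eqref{mgf} and \eqref{conc} remain true if only the patterns $\mu>N$ are counted, and the other patterns can only increase the count in \eqref{coupling}. Thus w.h.p.\ $\Delta\le\gamma Lj-j(j-1)+o(L^2)$ after $j$ steps, for all $j$. This is at most $\gamma^2L^2/4+o(L^2)$, and it is negative at the end. Hence $q'\ge e^{-(\Gamma_2+\eps)L^2}$ w.h.p.

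Together with \eqref{qupper} and Proposition \ref{cuts}(b), we have shown that $L^{-2}\log q$ and $L^{-2}\log q'$ converge to $-\Gamma$ in probability. This proves (iv), since $\bE\tau'=1/q'$. It also proves (iii), since the probability in question is $q_j/q$.

By reversibility $\bP(\sigma(n)=\sigma)\le\pi(\sigma)$, so (ii) follows from Proposition \ref{cuts}(a). Finally, the number $\nu$ of visits to $\xi$ before $\tau$ is geometric with mean $1/q$. Again by reversibility, the mean number of visits to $\sigma$ before $\tau$ is at most $\pi(\sigma)/q$. Therefore $q\,\bE(\tau-\nu)\le\pi(\cD\setminus\{\xi\})\to0$, and (i) follows.
\end{proof}

We now compare $\Gamma$ with the static barriers. As $\alpha\uparrow\alpha_c$ we have $\Gamma_3\to0$, so $\Gamma=\Gamma_3$ near the capacity. The next result shows that at low temperature the free energy, as a function of the activity or of the Hamming distance from $\xi$, then predicts a lifetime that is too short.

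\begin{proposition}\label{free}
Let $\beta>t_*$ and $\alpha<\alpha_c$. There is $c>0$ such that for every $s>1$, w.h.p.,
\[
\pi\big\{\sigma\supseteq\xi:\ |\sigma|=\lfloor sL\rfloor,\ \sigma\text{ satisfies \textup{(D2)}}\big\}\ge e^{-(\Gamma_3-c)L^2}.
\]
\end{proposition}

\begin{proof}
Apply Proposition \ref{paths} with $s'=s$ and $j=n$. By the Cauchy--Schwarz inequality, $\sigma^n$ takes at least $e^{(S(s)-\eps)L^2}$ values. So every admissible profile gives the lower bound $\exp(-(\beta\cE(s)-S(s)+(1+\beta)\eps)L^2)$. By Lemma \ref{profile} this suffices outside any neighborhood of $s_c$.

The optimal profile is not constant on $[1,s_c]$, because $b>t_*$. Replace it by the constant profile with the same value of $S(s_c)$. Since $d\Lambda'/dI=1/t$, the function $\Lambda'$ is a strictly concave function of $I$. By Jensen's inequality for the measure $x\,dx$, the replacement strictly decreases $\cE(s_c)$. After lowering the constant slightly, we have $S(s_c)>0$ and still $\beta\cE(s_c)-S(s_c)<\Gamma_3$. The entropy of a constant profile is concave. This profile is therefore admissible somewhat beyond $s_c$, and it covers a neighborhood of $s_c$.
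\end{proof}

We also obtain the exact depth of the fixed points found in \cite{HL}.

\begin{proposition}\label{depth}
Let $\alpha<\gamma/(e^{2t_*}-1)$. For $\beta\ge2t_*$ the number $h=\Gamma/\beta$ does not depend on $\beta$. The minimum of $L^{-2}\max\Delta$ over all paths from $\xi$ to a configuration of lower energy converges to $h$ in probability.
\end{proposition}

\begin{proof}
For $\beta\ge2t_*$, the maximizer in Lemma \ref{profile} satisfies $b<2t_*\le\beta$. So $\Gamma_3/\beta$ does not depend on $\beta$. Moreover $S(s_c)=0$, and hence $\max\cE=\Gamma_3/\beta$ for the extended profile. The paths in the proof of Theorem \ref{main} now give the upper bound. Conversely, by Proposition \ref{cuts}, every path in question leaves $\cD$ and visits a configuration with $\pi(\sigma)\le e^{-(\Gamma-\eps)L^2}$.
\end{proof}

\begin{rem}
For $\beta\le t_*$ the avalanche exponent reduces to
\[
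\Gamma_3=(\beta\gamma-1)\frac{(\alpha_c-\alpha)^2}{2\alpha\alpha_c}.
\]
For every $\beta>1/\gamma$ it tends to infinity as $\alpha\to0$. A lightly loaded network therefore loses its pattern by intrusion if $\gamma<1$ and by fading if $\gamma>1$. The exponent $\Gamma$ never exceeds $\beta/4$, and this value can only be attained at $\gamma=1$. On the other hand, $\Gamma\to0$ as $\gamma\uparrow2$. The threshold that gives the largest capacity, about $0.51$, thus does so at the price of a vanishing lifetime exponent.
\end{rem}

\end{document}
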